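# A Polynomial Worst-case Gap between Subsampled Hadamard and Gaussian Sketches for Spectral Low-rank Approximation of Power-law Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm of Nguyen, Do and Tran compresses an $m\times n$ matrix $A$ to about $d$ rows with a randomized fast transform, projects $A$ onto these rows, and truncates the result to rank $k$. Its authors asked for a proof that the spectral error is $(1+\eta)\|A-A_k\|$ when the singular values obey a power law. We determine how small $\eta$ can be for singular values $j^{-\alpha}$ with fixed $\alpha>1/2$. Each bound below holds with probability at least $0.9$, with constants depending only on $\alpha$.

1) For Hadamard, Fourier and cosine transforms of suitable orders, with one round of random signs, we construct power-law matrices on which $\eta=\Omega(\min\{(k/d)^{2\alpha},\,k(k/d)^{4\alpha}\})$. The construction needs $Cd\le n\le d^2/(Ck\log 2k)$. An upper bound for all power-law matrices matches it up to a factor $\log d$ in the number of rows.

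2) With a Gaussian sketch and $Ck\le d\le n/C$, the same algorithm has $\eta=\Theta\big((k/d)^{4\alpha+1}\log(2\min\{k,d/k\})\big)$. The standard analysis gives only the exponent $2\alpha$.

3) In that range, no real oblivious sketch of rank $d$ gives this algorithm a better worst-case order than the Gaussian one.

In particular, when $k\le(d/k)^{2\alpha}$, the fast transforms have an excess error $\Omega(d/\log 2k)$ times that of a Gaussian sketch on our examples.

**Categories and Subject Descriptors:** F.2.1 [Numerical Algorithms and Problems]: Computations on matrices

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

A common way to approximate a large matrix $A$ is to form a sketch $\Phi A$ with few rows, project $A$ onto their span, and keep the $k$ leading singular directions [2, 3]. Nguyen, Do and Tran [1] analyzed this method with the structurally random matrix (SRM)

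$$\Phi=\sqrt{m/d}\;SFD, \tag{1}$$

where

- $D$ is a diagonal matrix of independent random signs;
- $F$ is a unitary matrix with a fast algorithm, such as the Hadamard, Fourier or cosine transform;
- $S$ keeps each row independently with probability $d/m$.

Their spectral guarantee loses a factor $2+\sqrt{2m/d}$. They reported that experiments show relative spectral error under power-law decay, and left the proof as an open problem.

The qualitative statement has since been proved, following improved bounds for Hadamard sketches [4] and for the truncation step [6]. Let the singular values be $j^{-\alpha}$ with $\alpha>1/2$, and write the error as $(1+\eta)\|A-A_k\|$. The theorem of Cohen, Nelson and Woodruff [5] gives $\eta=O(k/d)$, up to logarithms, for both Gaussian and fast sketches. The Gaussian residual bound of Halko, Martinsson and Tropp [3], applied at rank $d/2$, gives $\eta=O((k/d)^{2\alpha})$.

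These analyses distinguish fast sketches from Gaussian ones only by logarithms. The classical obstruction for the Hadamard sketch, coupon collecting [7], also costs only a logarithm. Sharp lower bounds are known for the untruncated projection on worst-case spectra [8, 9]. Recently, Yang [10] showed that fast sketches asymptotically match the Gaussian mean Frobenius error when the singular vectors are random, and noted that rare events can spoil this agreement on worst-case inputs.

We show that the two kinds of sketch have *different convergence exponents* in the problem posed in [1], and that no rare event is involved. For an SRM, the exponent $2\alpha$ cannot be improved until $\eta$ reaches $1/k$, after which it becomes $4\alpha$. For a Gaussian sketch it is $4\alpha+1$ throughout. To our knowledge, both this separation and the Gaussian rate are new.

The intuition is as follows. Projection lowers the leading squared singular values. If it lowers all leading directions by the same amount, truncation still selects the right ones. A Gaussian sketch nearly does this, so only the fluctuation of its error matters. The classical transforms have aliasing: different rows can agree on a large set of coordinates. Subtracting two such rows lets the sketch recover some directions *exactly*, while others suffer the usual loss. This imbalance rotates the computed singular vectors across the cut between $k$ and $k+1$.

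Several ideas come from earlier work. Dereziński et al. [11] showed that the expected Gaussian residual projector is approximately a function of the Gram matrix. Random perturbations are known to move spectral subspaces less than arbitrary ones [12, 13], and Lemma 5 is a bound of this type, localized at one point of the spectrum. Averaging over singular vectors, to pass from Gaussian to arbitrary sketches, is used in [8, 9]. Our SRM upper bound combines standard tools and is included to show that the example is tight.

Section 2 fixes notation and Section 3 states the result. Section 4 reduces it to probabilistic statements, which are proved in Sections 5 and 6.

## 2. NOTATIONS AND REVIEW OF LINEAR ALGEBRA

Fix $\alpha>1/2$. The positive constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\alpha$. Vectors are columns, and $e_j$ is a standard basis vector.

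### 2.1 Norms and spectral projectors

We write $\|X\|$ and $\|X\|_F$ for the spectral and Frobenius norms, and $s_{\min}(X)=\min_{\|x\|=1}\|Xx\|$. For Hermitian $X$, the symbol $\mathbf 1(X\ge a)$ denotes a spectral projector and $X_+$ denotes the positive part.

We use the Davis–Kahan theorem [15] in the following form. Let $Q,Q'$ be orthogonal projectors commuting with Hermitian matrices $X,X'$, respectively. If the spectra of $X$ on the range of $Q$ and of $X'$ on the range of $Q'$ lie in opposite half-lines at distance $a$, then

$$\|QQ'\|\le\|X-X'\|/a. \tag{2}$$

We also use that the singular values of a $p\times q$ standard Gaussian matrix, $p\ge q$, lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ [17, Section 7.3].

### 2.2 Power-law matrices

A real $m\times n$ matrix $A=U\Sigma V^*$, with $k<n\le m$, is a *power-law matrix* if its singular values are proportional to $j^{-\alpha}$, $1\le j\le n$. We scale it so that $\|A-A_k\|=1$. Then $\Lambda=\Sigma^2$ has diagonal entries

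$$\lambda_j=\big((k+1)/j\big)^{2\alpha}.$$

Note that $\lambda_k-1\ge1/k$, and that

$$\lambda_{k+1-b}-1\asymp b/k\qquad(1\le b\le(k+1)/2). \tag{3}$$

Let $\ell$ be the number of $\lambda_j$ exceeding $1/4$, so that $k+1\le\ell\le8k$. The first $\ell$ coordinates are the *head* and the others are the *tail*. Subscripts $h,t$ denote the corresponding blocks. Put $Q_a=\mathbf 1(\Lambda\ge1+a)$ and $Q_-=\mathbf 1(\Lambda\le1/4)$.

## 3. THE ALGORITHM AND MAIN RESULTS

> **Algorithm 1** (from [1], with a general sketch $\Phi$)
>
> 1. Compute $\Phi A$.
> 2. Project the rows of $A$ to obtain $A(\Phi A)^\dagger(\Phi A)$.
> 3. Return the rank-$k$ truncated SVD $\tilde A_k$ of this matrix.

For complex $\Phi$, the algorithm runs over $\mathbb C$. Ties in the last step may be broken arbitrarily. Define

$$\eta=\frac{\|A-\tilde A_k\|}{\|A-A_k\|}-1,\qquad \Psi(x)=\min\Big\{\Big(\frac kx\Big)^{2\alpha},\ k\Big(\frac kx\Big)^{4\alpha}\Big\},\qquad L=\log\big(2\min\{k,d/k\}\big).$$

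We call $(F,N)$ *admissible* if $F$ has order $m=qN$, for an integer $q\ge2$, and is one of the following: the Walsh–Hadamard matrix, the discrete Fourier matrix, or the type-II cosine matrix with $q$ odd. All three are normalized to be unitary, and they satisfy $|F_{ij}|^2\le2/m$.

**THEOREM 1.** *For every $\alpha>1/2$ there are $c,C>0$ such that the following claims hold for all positive integers $k,d$.*

1. *Let $\Phi$ be an SRM with $|F_{ij}|^2\le2/m$, and let $Ck\log2d\le d\le m$. For every power-law matrix, $\eta\le C\,\Psi(d/\log2d)$ with probability at least $0.9$.*

2. *Let $\Phi$ be an SRM with $(F,N)$ admissible, and let $Cd\le n\le N\le d^2/(Ck\log2k)$. There is an $m\times n$ power-law matrix for which $\eta\ge c\,\Psi(d)$ with probability at least $0.9$.*

3. *Let $\Phi\in\mathbb R^{d\times m}$ have independent $\mathcal N(0,1/d)$ entries, and let $Ck\le d\le n/C$. For every $m\times n$ power-law matrix, with probability at least $0.9$,*
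$$c\,(k/d)^{4\alpha+1}L\le\eta\le C\,(k/d)^{4\alpha+1}L.$$

4. *Let $Ck\le d\le n/C$ and $n\le m$. For every distribution on real $d\times m$ matrices of rank $d$, there is an $m\times n$ power-law matrix for which the lower bound of claim 3 holds with probability at least $0.9$.*

*Remark 1.* For the Hadamard transform, suitable $n$ and $N$ exist whenever $d/(k\log2k)$ and $m/d$ exceed a constant. The first condition is already required by the analysis in [1]. The matrix in claim 2 depends on $k$ and $d$, but not on the random choices of the algorithm.

*Remark 2.* Solving for $d$ within the ranges of the theorem, an SRM needs

$$k\min\{\eta^{-1/(2\alpha)},\ (k/\eta)^{1/(4\alpha)}\}$$

rows in the worst case, up to one logarithmic factor. A Gaussian sketch needs on the order of $k(L/\eta)^{1/(4\alpha+1)}$. For $\alpha=1$ and $\eta=1/k$, these are $k^{3/2}$ and $k^{6/5}$, apart from logarithms.

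*Remark 3.* The condition $\alpha>1/2$ is natural. Without square-summability, even a Gaussian sketch of fixed size becomes useless in the spectral norm as $n\to\infty$ [14].

## 4. PROOF OF THEOREM 1

Let $\mathcal X$ be the range of $(\Phi U)^*$, and let $P$ be the orthogonal projector onto $\mathcal Y=\Sigma\mathcal X$. Step 2 of the algorithm produces $U\Sigma PV^*$. Set

$$M=\Sigma P\Sigma,\qquad E=\Lambda-M\succeq0.$$

The eigenvalues $\theta_1\ge\theta_2\ge\cdots$ of $M$ satisfy $\lambda_j-\|E\|\le\theta_j\le\lambda_j$.

Let $\Pi_1$ project onto the $k$ leading eigenvectors of $M$ selected in step 3. Let $\Pi_2$ project onto the remaining eigenvectors with eigenvalue at least $1/2$, and put $\Pi_3=I-\Pi_1-\Pi_2$. Since $\tilde A_k=U\Pi_1\Sigma PV^*$,

$$s:=(1+\eta)^2=\|\Lambda-M\Pi_1\|=\|E+M(I-\Pi_1)\|\le1+\|E\|. \tag{4}$$

Let $\mathcal D$ be the set of numbers $a\in\{1/2,1/4,\dots\}$ with $a\ge1/(2k)$. The next two lemmas bound $s$ deterministically and are proved at the end of this section.

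**LEMMA 1.** *Suppose that $\|E\|\le\varepsilon\le1/8$ and $\|E_{hh}-\gamma I\|\le\delta$, where $0\le\gamma\le\varepsilon$ and $\delta\ge\varepsilon^2$. Then*

$$s-1\lesssim\delta^2+\sum_{a\in\mathcal D}a\,\|Q_a\Pi_2\|^2.$$

**LEMMA 2.** *Let $i\le k$ and $n\ge\ell+100d$. Suppose that*

*(i) $\mathcal X$ contains $e_i-e_{k+1}$ and every $e_j$ with $j\le\ell$, $j\notin\{i,k+1\}$;*

*(ii) every $x\in\mathcal X$ satisfies $|x_i+x_{k+1}|^2\le2\sum_{\ell<j\le\ell+100d}|x_j|^2$.*

*Then, with $g=\lambda_i-1$ and $\lambda_*=\lambda_{\ell+100d}$,*

$$s-1\gtrsim\lambda_i^{-1}\min\{g,\ \lambda_*^2/g\}.$$

From now on, write $\kappa=k/d$ and $\nu=\kappa^{2\alpha}$. Thus $\nu\le\kappa$, and $\kappa$ is as small as we wish when $C$ is large. The size of $E$ is given by a standard estimate, proved in Section 6.

**LEMMA 3.** *With probability at least $0.99$, we have $\|E\|\lesssim(\kappa\log2d)^{2\alpha}$ in the setting of claim 1, and $\|E\|\lesssim\nu$ in the setting of claim 3.*

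The two main probabilistic statements are proved in Section 5.

**THEOREM 2.** *In the setting of claim 2, for every $i\le k$ there is a real $m\times n$ matrix $U$ with orthonormal columns for which (i) and (ii) hold with probability at least $0.9$.*

**THEOREM 3.** *In the setting of claim 3, there are deterministic $\varepsilon\asymp\nu$ and $\delta\asymp\nu\sqrt\kappa$ such that the following hold together with probability at least $0.9$.*

*(a) The hypotheses of Lemma 1 hold for some $\gamma$.*

*(b) $\sum_{a\in\mathcal D}a\|Q_a\Pi_2\|^2\lesssim\delta^2L$.*

*(c) Every unit vector $w\in\ker\Pi_1$ supported on the first $k+1$ coordinates satisfies $w^*(\Lambda-I)w\gtrsim\delta^2L$.*

**PROOF.** (*Theorem 1*)

*Claim 1.* By Lemma 3, we may take $\varepsilon\asymp(\kappa\log2d)^{2\alpha}$ with $\|E\|\le\varepsilon\le1/8$. Inequality (4) gives $s-1\le\varepsilon$. Next, apply Lemma 1 with $\gamma=0$ and $\delta=\varepsilon$. By (2), $\|Q_a\Pi_2\|\le\varepsilon/a$, so $s-1\lesssim k\varepsilon^2$. The two bounds together give the claim.

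*Claim 2.* We have $\lambda_*\asymp\nu$ and $\lambda_*\le1/4$. Choose $i=k+1-\max\{1,\lfloor k\lambda_*\rfloor\}$. By (3), $g\asymp\max\{1/k,\nu\}$ and $\lambda_i\lesssim1$. For $A=U\Sigma$, Theorem 2 and Lemma 2 give $s-1\gtrsim\min\{\nu,k\nu^2\}=\Psi(d)$.

*Claim 3.* Note that $\delta^2\asymp\kappa^{4\alpha+1}$. The upper bound follows from (a), (b) and Lemma 1. A vector $w$ as in (c) exists because $\Pi_1$ has rank $k$, and (4) gives $s\ge w^*\Lambda w$. This proves the lower bound.

*Claim 4.* Choose $U$ uniformly among matrices with orthonormal columns, independently of $\Phi$. Given $\Phi$, the space $\mathcal X$ is almost surely $d$-dimensional, and its law is rotation invariant. It therefore has the same law as for a Gaussian sketch. The lower bound of claim 3 thus holds with probability at least $0.9$ over $(U,\Phi)$, and hence over $\Phi$ for some fixed $U$. □

### 4.1 Proof of Lemma 1

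By (2),

$$\|Q_-\Pi_1\|\le4\varepsilon,\qquad\|Q_-\Pi_2\|\le4\varepsilon,\qquad\|Q_0\Pi_3\|\le2\varepsilon.$$

Put $E'=E-\gamma I$, so that $\|E'\|\le\varepsilon$. Splitting into head and tail gives

$$\max\{\|\Pi_1E'\Pi_2\|,\ \|Q_1E'\Pi_2\|\}\le\delta+8\varepsilon^2\le9\delta. \tag{5}$$

Let $w$ be a unit eigenvector of $E+M(I-\Pi_1)$ with eigenvalue $s\ge1$. Write $w_j=\Pi_jw$ and $v=w_2+w_3$. The eigenvalue equation gives

$$(sI-M)w_3=\Pi_3Ew,\qquad sw_1=\Pi_1Ew.$$

Hence $\|w_3\|\le2\varepsilon$ and $\|w_1\|\le\varepsilon$. Since $\Pi_1Ew_2=\Pi_1E'w_2$, the second equation and (5) also give $(1-\varepsilon)\|w_1\|\le9\delta+2\varepsilon^2$. Thus $\|w_1\|\lesssim\delta$.

Taking inner products of the eigenvalue equation with $v$ and with $w_1$, we get

$$s\|v\|^2=v^*\Lambda v+v^*Ew_1,\qquad s\|w_1\|^2=w_1^*Ew_1+w_1^*Ev.$$

The second identity shows that $v^*Ew_1\le s\|w_1\|^2$. As $\|v\|^2\ge1/2$,

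$$s-1\lesssim\delta^2+\|(\Lambda-I)_+^{1/2}w_2\|^2+\|(\Lambda-I)_+^{1/2}w_3\|^2. \tag{6}$$

From $\Lambda=M+E$ we obtain $\|Q_0\Lambda\Pi_3\|\le\frac12\|Q_0\Pi_3\|+\varepsilon\le2\varepsilon$. The last term of (6) is therefore at most $16\varepsilon^4\le16\delta^2$.

Similarly, $\Lambda=M+\gamma I+E'$ and (5) give

$$\|Q_1\Lambda\Pi_2\|\le(1+\varepsilon)\|Q_1\Pi_2\|+9\delta\le\tfrac{1+\varepsilon}2\|Q_1\Lambda\Pi_2\|+9\delta,$$

so $\|Q_1\Lambda\Pi_2\|\lesssim\delta$. Finally, $\lambda_k-1\ge1/k$ implies

$$(\Lambda-I)_+\preceq\Lambda Q_1\Lambda+2\sum_{a\in\mathcal D}aQ_a.$$

Applying this to $w_2$ in (6) proves the lemma. □

### 4.2 Proof of Lemma 2

We use right singular vectors. We have $s=\|\Sigma(I-P_k)\|^2$, where $P_k$ projects onto the $k$ leading eigenvectors of the compression of $\Lambda$ to $\mathcal Y$.

By (i), each $e_j$ with $j\le\ell$ and $j\notin\{i,k+1\}$ is an eigenvector of this compression. Exactly $k-1$ of them have eigenvalue above $1$. Their orthogonal complement $\mathcal Y'$ in $\mathcal Y$ is supported on $i$, $k+1$ and the tail, so it contributes at most one eigenvalue above $1$. It contributes exactly one, because $z=\Sigma(e_i-e_{k+1})\in\mathcal Y'$ has Rayleigh quotient above $1$.

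Call this eigenvalue $\theta$ and its eigenvector $y$. Since $\theta>1$, we have $y_i\ne0$, and we normalize $y_i=1$. The range of $P_k$ is spanned by $y$ and the $e_j$ with $j\le k$, $j\ne i$.

Put $\beta=\lambda_i-\theta\ge0$. The equation $z^*(\Lambda-\theta I)y=0$ gives

$$y_{k+1}=-u,\qquad u=\frac{\sqrt{\lambda_i}\,\beta}{\theta-1}\ge\frac{\sqrt{\lambda_i}\,\beta}{g}. \tag{7}$$

The vector $ue_i+e_{k+1}$ lies in $\ker P_k$. Therefore

$$s\ge1+\frac{gu^2}{1+u^2}. \tag{8}$$

Let $x=\Sigma^{-1}y\in\mathcal X$. From $y^*(\Lambda-\theta I)y=0$ and (ii),

$$\beta\ge\sum_{j>\ell}(\theta-\lambda_j)\lambda_j|x_j|^2\ge\tfrac38\lambda_*\big(\lambda_i^{-1/2}-u\big)^2.$$

Either $u\ge\frac12\lambda_i^{-1/2}$, or $\beta\ge3\lambda_*/(32\lambda_i)$. By (7), in both cases

$$u\ge\lambda_i^{-1/2}\min\Big\{\frac12,\ \frac{3\lambda_*}{32g}\Big\}.$$

Substitution in (8) finishes the proof. □

## 5. PROOFS OF THEOREMS 2 AND 3

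We first state two lemmas for the Gaussian case. The matrix $G=\sqrt d\,\Phi U=[G_h\ \ G_t]$ has independent standard normal entries. Define

$$K=G_t\Lambda_t(I-\Lambda_t)G_t^*,\qquad T=G_h^*K^{-1}G_h,\qquad\tau=\operatorname{tr}K^{-1}.$$

Both $K$ and $T$ are almost surely positive definite.

**LEMMA 4.** *In the setting of claim 3, with probability at least $0.99$,*

$$\tau\asymp1/\nu,\qquad\|T-\tau I\|\lesssim\tau\sqrt\kappa,\qquad\|G_h\|\le3\sqrt d.$$

The next lemma improves the bound $\delta/a$ of (2) to roughly $\delta/\sqrt a$ when the perturbation is randomly rotated and the eigenvalues are not clustered. It is proved in Section 6.

**LEMMA 5.** *Let $z\in\mathbb R$, $0<a\le1$ and $\ell\ge2$. Let $B_0,J$ be real diagonal $\ell\times\ell$ matrices with $\|J\|\le4$. Suppose that $B_0$ has at most $C_0\ell t$ eigenvalues in $[z-t,z+t]$ for every $t\ge a$. Let $\Delta$ be real symmetric, with trace zero and $\|\Delta\|\le\delta$. For $O$ uniform on $SO(\ell)$, put $B=B_0+JO\Delta O^*J$ and*

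$$\rho=\max\big\{\|\mathbf 1(B_0\ge z+a)\mathbf 1(B\le z-a)\|,\ \|\mathbf 1(B_0\le z-a)\mathbf 1(B\ge z+a)\|\big\}.$$

*Then, with a constant depending only on $C_0$,*

$$(\mathbb E\rho^2)^{1/2}\lesssim\frac\delta{\sqrt a}+\frac{\delta^2\log(2/a)}a.$$

### 5.1 Proof of Theorem 2

*Aliasing.* Each admissible $F$ has a set $\mathcal T$ of $N$ columns and $N-1$ disjoint groups of $q$ rows with the following property. After some rows are multiplied by $-1$, the rows of each group coincide on $\mathcal T$ and sum to zero outside $\mathcal T$. To check this, index rows by $\omega$ and columns by $t$, both from $0$ to $m-1$.

- For the Hadamard matrix, take $\mathcal T=\{t<N\}$ and group the rows by $\omega\bmod N$.
- For the Fourier matrix, take $\mathcal T=\{t:q\mid t\}$ and the same groups.
- For the cosine matrix, take $\mathcal T=\{t:q\mid2t+1\}$. For $1\le\omega<N$, the group consists of the signed rows
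$$(-1)^j\sqrt{\tfrac2m}\cos\frac{\pi(\omega+2Nj)(2t+1)}{2m}=\sqrt{\tfrac2m}\operatorname{Re}\Big(e^{\mathrm i\pi\omega(2t+1)/(2m)}\zeta_t^{\,j}\Big),\qquad|j|\le\tfrac{q-1}2.$$
The row indices $|\omega+2Nj|$ are distinct and lie in $[1,m-1]$. The number $\zeta_t=-e^{\mathrm i\pi(2t+1)/q}$ is a $q$-th root of unity, and it equals $1$ exactly when $t\in\mathcal T$.

*Coordinates recovered exactly.* Fix a set $\mathcal B$ of $\ell-1$ columns outside $\mathcal T$, and put $p=d/m$. In each group with at least two sampled rows, choose two of them uniformly at random and subtract their signed versions. The difference vanishes on $\mathcal T$. Let $Z$ be the outer product of its restriction to $\mathcal B$ with itself, and let $Z=0$ if the group has fewer than two sampled rows. These matrices are independent across groups, and $\|Z\|\le8\ell/m$.

Since $qp=d/N\le1/2$, a group has at least two sampled rows with probability at least

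$$\binom q2p^2(1-p)^{q-2}\ge q(q-1)p^2/4.$$

Given this event, the chosen pair is uniform. Let $F'$ be the submatrix of $F$ formed by the group and the columns $\mathcal B$. Its signed rows sum to zero, so the conditional mean of $Z$ is $\frac2{q-1}F'^*F'$.

The $q$ rows outside all groups have total squared norm at most $2\ell/N\le1/2$ on $\mathcal B$. Consequently $\sum\mathbb EZ\succeq\frac14qp^2I$.

The matrix Chernoff inequality [16] states that a sum of independent positive semidefinite matrices of order at most $\ell$, each of norm at most $R$, with mean at least $\mu I$, is singular with probability at most $\ell e^{-\mu/(2R)}$. Here this is at most

$$\ell\exp\Big(-\frac{d^2}{64\ell N}\Big)\le0.01.$$

Otherwise the differences span all vectors on $\mathcal B$. Then, for each $t\in\mathcal B$, the range of $\Phi^*$ contains a vector that agrees with $e_t$ on $\mathcal T\cup\mathcal B$. The signs in $D$ do not affect this conclusion.

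*A coordinate that is not recovered.* Fix $\mathcal J\subset\mathcal T$ with $|\mathcal J|=100d+1$. Let $P'$ project onto the space $\{\varphi|_{\mathcal J}:\varphi\in\operatorname{range}\Phi^*\}$. Since $\mathbb E\operatorname{tr}P'\le d$, some fixed $t_0\in\mathcal J$ has $\mathbb EP'_{t_0t_0}\le0.01$. With probability at least $0.98$, we have $P'_{t_0t_0}\le1/2$, and then

$$|\varphi_{t_0}|^2\le\sum_{t\in\mathcal J\setminus\{t_0\}}|\varphi_t|^2\qquad\text{for all }\varphi\in\operatorname{range}\Phi^*. \tag{9}$$

*The matrix.* Fix $t_1\in\mathcal B$. Let columns $i$ and $k+1$ of $U$ be

$$(e_{t_0}+e_{t_1})/\sqrt2\qquad\text{and}\qquad(e_{t_0}-e_{t_1})/\sqrt2.$$

The other head columns are the $e_t$ with $t\in\mathcal B\setminus\{t_1\}$. The tail columns are distinct vectors $e_t$ with $t\in\mathcal T\setminus\{t_0\}$, starting with those in $\mathcal J$.

We have $\mathcal X=U^*\operatorname{range}\Phi^*$. Exact recovery on $\mathcal B$ therefore gives (i), and (9) gives (ii). □

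### 5.2 Proof of Theorem 3

We work on the events of Lemmas 3 and 4.

**Part (a).** Put $\Gamma=T^{-1}$ and $\gamma=\operatorname{tr}\Gamma/\ell$. For suitable $\varepsilon\asymp\nu$ and $\delta\asymp\nu\sqrt\kappa$, we have $\|E\|\le\varepsilon\le1/8$ and

$$\|\Gamma\|\le\varepsilon,\qquad\|\Gamma-\gamma I\|\le\delta/2. \tag{10}$$

Since $\nu\le\kappa$, we also have $\varepsilon^2\lesssim\delta\sqrt\kappa$ and $\varepsilon^3\lesssim\delta^2$.

For $x>1/4$, define

$$H(x)=M_{hh}+M_{ht}(xI-M_{tt})^{-1}M_{th},\qquad H=H(1).$$

Here $0\preceq M_{tt}\preceq I/4$ and $M_{ht}=-E_{ht}$. We have $M=\Lambda G^*(G\Lambda G^*)^{-1}G\Lambda$, so two applications of the Woodbury identity give

$$H=\Lambda_hG_h^*(K+G_h\Lambda_hG_h^*)^{-1}G_h\Lambda_h=\Lambda_h(\Lambda_h+\Gamma)^{-1}\Lambda_h. \tag{11}$$

Computing $\Lambda_h-H$ from the definition and from (11), we find

$$E_{hh}-E_{ht}(I-M_{tt})^{-1}E_{th}=\Gamma-\Gamma(\Lambda_h+\Gamma)^{-1}\Gamma.$$

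Therefore

$$\|E_{hh}-\Gamma\|\lesssim\varepsilon^2. \tag{12}$$

For small $\kappa$, (10) and (12) prove (a).

**Part (b).** Let $\phi(x)=x^2/(x+\gamma)$, $H_0=\phi(\Lambda_h)$ and $x_0=\phi(1)$. For $a\in\mathcal D$, set

$$\rho_a=\|\mathbf 1(H_0\le x_0)\mathbf 1(H\ge x_0+\tfrac a8)\|+\|\mathbf 1(H_0\ge x_0+\tfrac{3a}4)\mathbf 1(H\le x_0+\tfrac a2)\|.$$

We first show that

$$\|Q_a\Pi_2\|\lesssim\rho_a+\varepsilon^3/a+\varepsilon^2/\sqrt a. \tag{13}$$

The left side is at most $1$, so we may assume that $\rho_a<1$ and that $\varepsilon^3/a$ is small.

The matrix $H_0$ has exactly $k$ eigenvalues above $x_0$. Since $\rho_a<1$, the $(k+1)$-st largest eigenvalue of $H$ is below $x_0+a/8$. Put $\theta=\theta_{k+1}\in[1-\varepsilon,1]$. The tail block of $M-\theta I$ is negative definite, so its Schur complement $H(\theta)-\theta I$ has at least $k+1$ nonnegative eigenvalues. Also $\|H(\theta)-H\|\lesssim\varepsilon^3$. It follows that $\theta\le x_0+a/4$.

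Let the columns of $Y$ be orthonormal eigenvectors of $M$ spanning the range of $\Pi_2$, with $MY=Y\Theta$. The tail rows of this equation give

$$Y_t=(I-M_{tt})^{-1}\big(M_{th}Y_h+Y_t(I-\Theta)\big).$$

Substituting into the head rows,

$$HY_h-Y_h\Theta=-\Xi(I-\Theta),\qquad\Xi=M_{ht}(I-M_{tt})^{-1}Y_t.$$

By (2), $\|Y_t\|\le4\varepsilon$, so $\|\Xi\|\lesssim\varepsilon^2$. Multiply by $Q=\mathbf 1(H\ge\theta+a/4)$ and solve the resulting Sylvester equation:

$$QY_h=-\int_0^\infty e^{-u(H-\theta I)}Q\,\Xi\,(I-\Theta)e^{-u(\theta I-\Theta)}\,du.$$

Because $0\preceq\theta I-\Theta\preceq I$, we have $\|(I-\Theta)e^{-u(\theta I-\Theta)}\|\le\varepsilon+u^{-1/2}$. Hence $\|QY_h\|\lesssim\varepsilon^3/a+\varepsilon^2/\sqrt a$.

View $Q_a$ as a projector on the head. Since $\phi'\ge3/4$ on $[1,\infty)$, we have $Q_a\preceq\mathbf 1(H_0\ge x_0+3a/4)$. Also $I-Q\preceq\mathbf 1(H\le x_0+a/2)$. Thus $\|Q_aY_h\|\le\rho_a+\|QY_h\|$, which proves (13).

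Next we bound $\rho_a$, which is a function of $\Gamma$ alone. By (11),

$$H^{-1}=H_0^{-1}+\Lambda_h^{-1}(\Gamma-\gamma I)\Lambda_h^{-1}.$$

The law of $\Gamma$ is invariant under orthogonal conjugation, and so is the event $\mathcal G$ defined by (10). To estimate $\mathbb E[\rho_a^2\mathbf 1_{\mathcal G}]$, we may therefore replace $\Gamma$ by $O\Gamma O^*$, with $O$ independent and uniform, and condition on $\Gamma$.

Apply Lemma 5 with $B_0=H_0^{-1}$ and $J=\Lambda_h^{-1}$. After inversion, each pair of thresholds in $\rho_a$ has distance comparable to $a$ and midpoint $z\in[8/11,9/8]$.

It remains to check the counting condition. The eigenvalues of $B_0$ are $\lambda_j^{-1}+\gamma\lambda_j^{-2}$. Those within $1/4$ of $z$ have $\lambda_j^{-1}\ge0.3$. They are at least $0.3/\ell$ apart, because $\lambda_{j+1}^{-1}\ge(1+1/j)\lambda_j^{-1}$. As $a\gtrsim1/\ell$, the condition holds for $t\le1/4$, and it is trivial for larger $t$. We obtain

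$$\mathbb E[\rho_a^2\mathbf 1_{\mathcal G}]\lesssim\frac{\delta^2}a+\frac{\delta^4\log^2(2/a)}{a^2}. \tag{14}$$

The terms of (b) with $a<\delta^2L$ sum to at most $2\delta^2L$. Every other $a\in\mathcal D$ satisfies $a\gtrsim\max\{1/k,\kappa^{4\alpha+1}\}$. There are $O(L)$ such values, and each has $\log(2/a)\lesssim L$. By (13), (14) and Markov's inequality, outside an event of probability $0.01$ their contribution is at most a constant times

$$\sum_{a\in\mathcal D,\ a\ge\delta^2L}\Big(\delta^2+\frac{\delta^4L^2}a\Big)\lesssim\delta^2L.$$

This proves (b).

**Part (c).** Put $\xi=w^*(\Lambda-I)w=\sum_{j\le k}(\lambda_j-1)w_j^2$. Since $\kappa L\lesssim1$, we may assume $\xi\le\varepsilon^2$.

The vector $r=(M-I)w=(\Lambda-I)_+w-Ew$ lies in $\ker\Pi_1$, so $r^*\Lambda r\le(1+\varepsilon)\|r\|^2$. By Cauchy–Schwarz,

$$\|r\|^2\le(r^*\Lambda r)^{1/2}\xi^{1/2}+\varepsilon\|r\|.$$

Hence $\|r\|\le3\varepsilon$.

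Consider the integers $b\in\{1,2,4,\dots\}$ with $k\kappa^{1/4}\le b\le(k+3)/4$. For small $\kappa$ there are at least $cL$ of them. For each one, put $a=b/k$ and

$$\mathcal S=\{j:b\le k+1-j<2b\},\qquad\mathcal W=\{j:0\le k+1-j<\lceil b/2\rceil\}.$$

The sets $\mathcal S$ for different $b$ are disjoint.

By (3), $\lambda_j-1\asymp a$ on $\mathcal S$, and $\lambda_j-1\gtrsim a$ for all $j\le k$ outside $\mathcal W$. The part of $w$ outside $\mathcal W$ therefore has norm $O(\varepsilon/\sqrt a)$. In particular, $\|w_{\mathcal W}\|\ge1/2$. By (2), $\|r_{\mathcal S}\|\lesssim\varepsilon^2/a$. Restricting the identity $Ew=(\Lambda-I)w-r$ to $\mathcal S$ gives

$$s_{\min}(E_{\mathcal S\mathcal W})\lesssim a\|w_{\mathcal S}\|+\varepsilon^2/a. \tag{15}$$

Expand $T^{-1}$ around $\tau^{-1}I$ and use (12). Since $\mathcal S$ and $\mathcal W$ are disjoint,

$$\|E_{\mathcal S\mathcal W}+\tau^{-2}T_{\mathcal S\mathcal W}\|\lesssim\nu\kappa. \tag{16}$$

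Write $K^{-1}G_{\mathcal W}=XR$, where $X$ has orthonormal columns and $R$ is square. Then $T_{\mathcal S\mathcal W}=(G_{\mathcal S}^*X)R$, and

$$s_{\min}(R)\ge s_{\min}(T)/\|G_h\|\gtrsim\tau/\sqrt d.$$

The matrix $G_{\mathcal S}$ is independent of $X$. Unconditionally, $G_{\mathcal S}^*X$ is therefore a $b\times\lceil b/2\rceil$ standard Gaussian matrix. Call $b$ *good* if $s_{\min}(G_{\mathcal S}^*X)\ge c_1\sqrt b$. For a small absolute constant $c_1$, each $b$ is good with probability at least $0.99$. This follows from Section 2.1 for large $b$, and from almost sure injectivity for the finitely many others. By Markov's inequality, at least half of the values of $b$ are good with probability at least $0.98$.

For good $b$, (15) and (16) give

$$\nu\sqrt{a\kappa}\lesssim a\|w_{\mathcal S}\|+\nu\kappa/a.$$

Since $a\ge\kappa^{1/4}$, the last term is at most $\kappa^{1/8}$ times the left side and can be absorbed. Thus $a\|w_{\mathcal S}\|^2\gtrsim\nu^2\kappa\asymp\delta^2$. Summing over good $b$ gives $\xi\gtrsim\delta^2L$.

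The exceptional events in the three parts have total probability at most $0.05$. □

### 5.3 Proof of Lemma 4

Constants are chosen so that each of the four estimates below fails with probability at most $0.002$.

The first $4d$ columns of $G_t$ form a matrix whose $d$ singular values are at least $\sqrt d/2$. Their weights in $K$ are at least $\frac34\lambda_{\ell+4d}\gtrsim\nu$. Hence $\|K^{-1}\|\lesssim1/(d\nu)$ and $\tau\lesssim1/\nu$.

Let $v_1,\dots,v_r$, with $r\ge d/2$, be an orthonormal basis of the orthogonal complement of the first $\lfloor d/2\rfloor$ columns of $G_t$. The remaining columns are independent of this basis, so

$$\mathbb E\sum_iv_i^*Kv_i\le d\sum_{j>d/2}\lambda_j\lesssim d^2\nu.$$

By Markov's inequality, the sum itself is $O(d^2\nu)$. Therefore

$$\tau\ge\sum_i\frac1{v_i^*Kv_i}\ge\frac{r^2}{\sum_iv_i^*Kv_i}\gtrsim\frac1\nu.$$

Given $K$ and a unit vector $x$, the variable $x^*Tx-\tau$ is a centered Gaussian quadratic form with matrix $K^{-1}$. Bernstein's inequality and a $1/4$-net of size $9^\ell$ give

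$$\|T-\tau I\|\lesssim\sqrt\ell\,\|K^{-1}\|_F+\ell\|K^{-1}\|\lesssim\tau\sqrt\kappa.$$

The bound on $\|G_h\|$ follows from Section 2.1. □

## 6. EXPECTATION BOUNDS

We use two results on subgaussian processes.

- A function on $SO(\ell)$ that is $1$-Lipschitz in the Frobenius norm deviates from its mean with subgaussian norm $O(\ell^{-1/2})$ [17, Section 5.2].
- Suppose a centered process on a set $\mathcal E\ni0$ vanishes at $0$ and has increments of subgaussian norm at most $\sigma\|x-y\|$. Then the supremum of its absolute value has $L^4$ norm at most a constant times $\sigma$ times the sum of the Gaussian width and the radius of $\mathcal E$. This is Talagrand's comparison inequality [17, Sections 8.5–8.6].

**PROOF.** (*Lemma 5*) Let $X$ be a fixed real diagonal matrix. Consider the process $x^*O\Delta O^*x$ on the ellipsoid $\{Xu:\|u\|\le1\}$. It is centered because $\operatorname{tr}\Delta=0$. Its increment $(x-y)^*O\Delta O^*(x+y)$ is $4\delta\|X\|\|x-y\|$-Lipschitz in $O$. The ellipsoid has Gaussian width and radius at most $\|X\|_F$. Hence

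$$\big(\mathbb E\|XO\Delta O^*X\|^4\big)^{1/4}\lesssim\delta\,\ell^{-1/2}\|X\|\,\|X\|_F. \tag{17}$$

For $t\ge a$, put $D_t=((B_0-zI)^2+t^2I)^{1/2}$ and

$$u_t=\|D_t^{-1/2}(B-B_0)D_t^{-1/2}\|,\qquad v_t=\|D_t^{-1}(B-B_0)D_t^{-1}\|.$$

Summing over dyadic distances from $z$, the counting condition gives $\operatorname{tr}D_t^{-2}\lesssim\ell/t$ and $\operatorname{tr}D_t^{-1}\lesssim\ell\log(2/a)$. In the latter sum, eigenvalues at distance more than $1$ contribute at most $\ell$. By (17),

$$(\mathbb Eu_t^4)^{1/2}\lesssim\delta^2\log(2/a)/t,\qquad(\mathbb Ev_t^2)^{1/2}\lesssim\delta\,t^{-3/2}. \tag{18}$$

Suppose $u_a\le1/2$. Then $u_t\le1/2$ for all $t\ge a$. The matrix $B_0-(z+\mathrm it)I$ equals $D_t$ times a diagonal unitary matrix. Separating the first-order term of the Neumann series gives

$$\|(B-(z+\mathrm it)I)^{-1}-(B_0-(z+\mathrm it)I)^{-1}\|\le v_t+2u_t^2/t.$$

The increasing function

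$$f(x)=\arctan\frac{x-z}a=\int_a^\infty\operatorname{Re}\frac1{x-z-\mathrm it}\,dt$$

takes the values $\pm\pi/4$ at $z\pm a$. Applying (2) to $f(B)$ and $f(B_0)$ gives $\rho\le\frac2\pi\|f(B)-f(B_0)\|$.

If instead $u_a>1/2$, then $\rho\le1\le4u_a^2$. In both cases,

$$\rho\le4u_a^2+\int_a^\infty\big(v_t+2u_t^2/t\big)\,dt.$$

Minkowski's inequality and (18) complete the proof. □

The last proof follows the usual argument, with the tail split into dyadic blocks as in [19].

**PROOF.** (*Lemma 3*) We claim that a fixed matrix $W$ with $b$ orthonormal columns satisfies

$$\mathbb E\|W^*\Phi^*\Phi W-I\|\lesssim\sqrt\chi+\chi, \tag{19}$$

where $\chi=b/d$ for a Gaussian sketch and $\chi=(b+\log2d)\log(2b)/d$ for an SRM. The Gaussian case follows from Section 2.1.

For an SRM, let $x_j^*$ be the rows of $FDW$ and let $\Omega$ be the sampled set. The norm $\|x_j\|$ is a convex $\sqrt{2/m}$-Lipschitz function of the signs, with mean square at most $2b/m$. Convex concentration [17, Section 5.2] gives $(\mathbb E\|x_j\|^{2u})^{1/u}\lesssim(b+u)/m$ for $u\ge1$. Taking $u=\log2d$,

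$$\mathbb E\max_{j\in\Omega}\|x_j\|^2\le\Big(\frac dm\sum_j\mathbb E\|x_j\|^{2u}\Big)^{1/u}\lesssim\frac{b+\log2d}m.$$

Rudelson's inequality [18] states that, for independent signs $\epsilon_j$ and fixed $y_j\in\mathbb C^b$,

$$\mathbb E\Big\|\sum\epsilon_jy_jy_j^*\Big\|\lesssim\sqrt{\log2b}\;\max_j\|y_j\|\,\Big\|\sum y_jy_j^*\Big\|^{1/2}.$$

Let $Z$ be the left side of (19). Symmetrization given $D$, followed by Rudelson's inequality and Cauchy–Schwarz, yields $Z\lesssim\sqrt{\chi(1+Z)}$. This proves (19).

Take $r=\lfloor c_0d\rfloor$ in the Gaussian case and $r=\lfloor c_0d/\log2d\rfloor$ for an SRM, with $c_0$ small. Let $U_r$ consist of the first $\min\{r,n\}$ columns of $U$. By (19), $s_{\min}(\Phi U_r)^2\ge1/2$ with probability at least $0.995$. If $n\le r$, this gives $E=0$. Otherwise the structural bound [3, Theorem 9.1], valid whenever $\Phi U_r$ has full column rank, gives

$$\|E\|=\|A-A(\Phi A)^\dagger(\Phi A)\|^2\le\lambda_{r+1}+\|(\Phi U_r)^\dagger\Phi U_{>r}\Sigma_{>r}\|^2.$$

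Split the columns beyond $r$ into the blocks $(2^ir,2^{i+1}r]$, $i\ge0$. By (19) and $2\alpha>1$,

$$\mathbb E\|\Phi U_{>r}\Sigma_{>r}\|^2\lesssim\sum_{i\ge0}2^{-2\alpha i}\lambda_r\,2^i(i+1)\lesssim\lambda_r.$$

Markov's inequality now gives $\|E\|\lesssim\lambda_r$ with probability at least $0.99$. □

## 7. CONCLUSION

For singular values $j^{-\alpha}$ with $\alpha>1/2$, and within the ranges of Theorem 1, we have found the rate in the question left open in [1]. With one randomized Hadamard, Fourier or cosine transform, the worst-case excess spectral error is $\Psi(d)$, up to a logarithmic factor in $d$. The best real oblivious sketch for the same algorithm attains $(k/d)^{4\alpha+1}L$, and the logarithm $L$ is necessary.

We have not closed the logarithmic gap between claims 1 and 2, and our example does not cover $n$ beyond $d^2/(Ck\log2k)$. Our lower bounds concern Algorithm 1 and do not exclude better ways of using a sketch. Finally, two rounds of signs and Hadamard transforms give an optimal subspace embedding [20]. It would be interesting to know whether they also attain the exponent $4\alpha+1$.
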